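# Antenna Requirements of Entrywise Convex RLS Detection for Spatial Modulation over Arbitrary Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bereyhi, Asaad, Gäde and Müller characterized regularized least-squares (RLS) detection of spatially modulated signals over bi-unitarily invariant channels. This paper bounds what can be gained by changing both the regularizer and the channel. We consider real symbols, convex regularizers that act separately on real entries, and monotone entrywise decisions. For space shift keying with $K$ terminals of $M_{\rm u}\ge3$ antennas each and $N$ receive antennas, we prove that detection is correct with probability at most $\Pr\{\mathrm{Bin}(K,1-2/M_{\rm u})\le N\}$. This holds for every channel matrix and every noise level. If $N/K$ stays below $1-2/M_{\rm u}$ by a fixed margin, the error rate and the mean squared error are bounded away from zero.

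We also construct channels on which the box-LASSO has an arbitrarily small error rate, in large systems with weak enough noise, at every fixed ratio $N/K>1-3/(2M_{\rm u})$. The optimal ratio is therefore $1-\Theta(1/M_{\rm u})$. The constant in the second term remains open. The converse extends to several active antennas per terminal, and an example shows that it fails for approximate recovery with regularizers on the complex plane.

## I. Introduction

In spatial modulation (SM), a terminal has fewer radio frequency (RF) chains than antennas and conveys information through its choice of active antennas. The transmit vector is thus sparse and can be detected by regularized least-squares (RLS). A standard example is the box-LASSO followed by thresholding [1].

Bereyhi *et al.* [2], [3] used the replica method to compute the error rate and the mean squared error (MSE) of such detectors over bi-unitarily invariant channels. Their formulas involve only the spectrum of the channel and the distribution of a single transmit entry, although the entries of an SM signal are dependent.

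This study asks how much room is left when the regularizer, the thresholds and the channel matrix are all chosen as favorably as possible. Information theory gives no obstruction at high signal-to-noise ratio (SNR), since maximum-likelihood detection then succeeds with one generic receive antenna. We show that convex detectors which treat real entries separately need almost one receive antenna per RF chain on every channel, provided the fraction of active antennas is small.

### Contributions and Related Work

Proposition 1 is a finite-size converse for real alphabets and the detectors of Definition 1. For space shift keying (SSK) it requires $N/K\ge 1-2/M_{\rm u}$. Proposition 3 constructs a channel that exploits the presence of exactly one active antenna per terminal and achieves $1-3/(2M_{\rm u})$ at high SNR. For index-only modulation with many terminals and a vanishing fraction of active antennas, Proposition 4 determines the best normalized values of both metrics of [2]. Proposition 2 shows why the entries must be real.

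Lower bounds for convex penalties are known for Gaussian [4] and right-rotationally invariant matrices [5]. They rely on the distribution of the matrix. Among the tools that apply to every matrix, three are closest to this work.

- Neighborliness [6] and topological obstructions [7], [8] show that *some* pattern of a class cannot be realized. A converse for the error rate must exclude most patterns and their neighbors.
- Bounds on $k$-sets [9] suggest our leading term as $M_{\rm u}\to\infty$. They lose factors exponential in the dimension, and such a loss shifts $N/K$ by order $1/\ln M_{\rm u}$.
- A maxout layer with $n$ inputs and $K$ units of rank $M_{\rm u}$ has at most $\sum_{j\le n}\binom Kj(M_{\rm u}-1)^j$ regions [10, Thm. 3.6]. Applied with $n=2N$ to the dual certificates of the box-LASSO, this requires $N/K\ge(1-1/M_{\rm u})/2$. Our bound is stronger for $M_{\rm u}\ge4$, by a factor that tends to two.

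The proof borrows from combinatorial topology. The stresses in Lemma 2 are the multipartite ones of Kalai, Nevo and Novik [11]. That a generic quadratic form has no nontrivial zero in characteristic two is the anisotropy idea of Papadakis and Petrotou [12]. The stress-weighted van Kampen count and its evaluation on the moment curve appear, for simplicial complexes, in the work of Adiprasito and Hakavuori [13]. Lemma 2 is a version of that method for sign patterns, and we prove it in full. The spanning argument of Lemma 3 parallels the Sauer lemma of Hanneke *et al.* [14].

### Notations

Vectors and matrices are set in bold. We write $[n]=\{1,\dots,n\}$, $a^+=\max\{a,0\}$ and $0^0=1$, and $\mathrm j$ is the imaginary unit. $\mathrm{Bin}(K,p)$ is a binomial random variable, and $D(a\|b)$ is the binary relative entropy in nats. $\mathbb F^A$ is the space of functions from a set $A$ to a field $\mathbb F$.

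## II. Problem Formulation

There are $K$ terminals, each with $M_{\rm u}$ antennas and $L_{\rm u}\le M_{\rm u}/2$ RF chains. We put
$$M=KM_{\rm u},\qquad L=KL_{\rm u},\qquad \eta=L_{\rm u}/M_{\rm u},\qquad \mu=\lfloor 1/\eta\rfloor .$$

### A. Channel Model

A receiver with $N$ antennas observes
$$\boldsymbol y=\mathbf H\boldsymbol x+\boldsymbol n,\qquad \boldsymbol n\sim\mathcal{CN}(\boldsymbol 0,\sigma^2\mathbf I_N).$$
The matrix $\mathbf H\in\mathbb C^{N\times M}$, with columns $\boldsymbol h_m$, is arbitrary and known to the receiver. Our converse is uniform in $\mathbf H$, so it covers every fading model by conditioning.

### B. Spatial Modulation

Terminal $k$ has a codebook $\mathcal C_k$ of $Q$ distinct $L_{\rm u}$-subsets of its antennas. Let
$$\kappa=\binom{M_{\rm u}}{L_{\rm u}}\Big/Q\ \ge 1 .$$
The codebooks of [2] have $\kappa<2$. The terminals choose codewords independently and uniformly. The union of these codewords is the support $X\subseteq[M]$.

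Symbols $s_1,\dots,s_M$ are drawn independently and uniformly from a finite alphabet $\mathbb S\not\ni0$, independently of $X$. The transmit entries are $x_m=s_m\mathbf 1\{m\in X\}$. We put $P=\min_{s\in\mathbb S}|s|^2$. By SSK we mean $L_{\rm u}=1$, $\kappa=1$ and $\mathbb S=\{\sqrt P\}$.

### C. RLS-Based Detection Algorithms

**Definition 1 (Entrywise convex detector).** Let $\mathbb S\subset\mathbb R$. The detector is specified by proper closed convex functions $f_m:\mathbb R\to\mathbb R\cup\{\infty\}$ and nondecreasing functions $d_m:\mathbb R\to\mathbb S\cup\{0\}$. Its soft estimate is
$$\boldsymbol x^\star=\operatorname*{argmin}_{\boldsymbol v\in\mathbb R^M}\ \|\boldsymbol y-\mathbf H\boldsymbol v\|^2+\sum_{m=1}^Mf_m(v_m),$$
and its decisions are $\hat x_m=d_m(x_m^\star)$. A minimizer is assumed to exist. If there are several, the one of least Euclidean norm is taken. The functions $f_m$ and $d_m$ may depend on $\mathbf H$, $\sigma$ and the codebooks, but not on $\boldsymbol y$.

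The class contains the real LASSO, ridge and box-LASSO detectors with any weights and thresholds. Some tie rule is needed, since maximum-likelihood detection could otherwise be hidden in the choice of a minimizer. Regularizers or decisions that couple different entries are outside the class.

### D. Performance Metrics

Besides the probability $\Pr\{\hat{\boldsymbol x}=\boldsymbol x\}$, we use the two metrics of [2]:
$$\bar P_{\rm E}=\frac1M\sum_{m=1}^M\Pr\{\hat x_m\ne x_m\},\qquad \mathrm{MSE}=\frac1M\,\mathbb E\|\boldsymbol x^\star-\boldsymbol x\|^2 .$$

### E. The Large-System Limit

**Definition 2 (Critical load).** Consider SSK with fixed $M_{\rm u}$. A load $\alpha$ is achievable if, for every $\varepsilon>0$, there are $\sigma>0$, channels of spectral norm at most one, and entrywise convex detectors with $K/N\to\alpha$ and $\limsup\bar P_{\rm E}\le\varepsilon$ as $N\to\infty$. The critical load $\alpha^\star$ is the supremum of the achievable loads.

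## III. Main Results

**Proposition 1.** *Let $\mathbf H$, $\sigma\ge0$ and the codebooks be arbitrary. Parts (a)–(c) hold for every real alphabet and every entrywise convex detector.*

*(a) If $L_{\rm u}=1$ and $\kappa=1$, then*
$$\Pr\{\hat{\boldsymbol x}=\boldsymbol x\}\le\Pr\{\mathrm{Bin}(K,1-2/M_{\rm u})\le N\}.\tag{1}$$

*(b) If $N\le\nu L$ with $0<\nu<1-2\kappa/\mu$, then*
$$\Pr\{\hat{\boldsymbol x}=\boldsymbol x\}\le e^{-L\,D(\nu\|1-2\kappa/\mu)}.\tag{2}$$
*Moreover, $\bar P_{\rm E}\ge\eta\delta$ and $\mathrm{MSE}\ge\eta P\delta/2$, where $\delta>0$ depends only on $\nu$, $\kappa$ and $\mu$.*

*(c) If $\kappa\le2$, then*
$$\min\Big\{\frac{\bar P_{\rm E}}{\eta},\frac{\mathrm{MSE}}{\eta P}\Big\}\ge1-\frac NL-\frac4{\ln\mu}.$$

*(d) Let $\mathbb S$ be complex, and let the $f_m:\mathbb C\to\mathbb R\cup\{\infty\}$ be convex and finite on $\mathbb S\cup\{0\}$. Under the respective hypotheses on $L_{\rm u}$, $\kappa$ and $N$, the right sides of (1) and (2) bound the probability that $\boldsymbol x$ is the unique minimizer of $\sum_mf_m(v_m)$ subject to $\mathbf H\boldsymbol v=\mathbf H\boldsymbol x$.*

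The proof first extracts one geometric property shared by all possible outputs of a detector. It then shows that a family with this property is far from most supports.

### A. Separated Families

**Definition 3.** Given $\boldsymbol g_1,\dots,\boldsymbol g_M\in\mathbb R^n$, two sets $R,R'\subseteq[M]$ *cross* if
$$\boldsymbol 0\in\operatorname{conv}\big(\{\boldsymbol g_m:m\in R\setminus R'\}\cup\{-\boldsymbol g_m:m\in R'\setminus R\}\big).$$
A family is *separated in $\mathbb R^n$* if, for some choice of the vectors, no two of its members cross.

Fix the symbols $s_1,\dots,s_M$. We use two rules to flag antennas as active. The *decision rule* flags $m$ if $s_m\hat x_m>0$. The *$\tau$-rule* flags $m$ if $x_m^\star/s_m>\tau$.

**Lemma 1.** *For an entrywise convex detector and either rule, the family $\mathcal R$ of flagged sets, taken over all receive vectors, is separated in $\mathbb R^{2N}$.*

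*Proof.* Take $\boldsymbol g_m=s_m\boldsymbol h_m\in\mathbb C^N\cong\mathbb R^{2N}$. Let $\boldsymbol v,\boldsymbol v'$ be the soft estimates for two receive vectors, with flagged sets $R,R'$. Under either rule, $s_m(v_m-v_m')$ is positive on $R\setminus R'$ and negative on $R'\setminus R$. If the sets cross, there is therefore a vector $\boldsymbol z\neq\boldsymbol 0$ with $\mathbf H\boldsymbol z=\boldsymbol 0$ and $z_m=c_m(v_m-v'_m)$, where $c_m\ge0$. Scale $\boldsymbol z$ so that all $c_m<1$.

Write $f(\boldsymbol v)=\sum_mf_m(v_m)$. Convexity in each entry gives
$$f(\boldsymbol v-\boldsymbol z)+f(\boldsymbol v'+\boldsymbol z)\le f(\boldsymbol v)+f(\boldsymbol v').\tag{3}$$
The residuals are unchanged, so $\boldsymbol v-\boldsymbol z$ and $\boldsymbol v'+\boldsymbol z$ are minimizers of their respective problems. With $\|\cdot\|^2$ in place of $f$, inequality (3) is strict. One of the two new minimizers thus has a smaller norm, which contradicts the tie rule. ∎

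### B. A Parity Obstruction

Let $\mathbb F=\mathbb F_2(t_1,\dots,t_M)$ be the field of rational functions over $\mathbb F_2$ with one indeterminate per antenna.

A *transversal* $Y$ of disjoint antenna sets $A_1,\dots,A_r$ consists of one element $Y_\ell$ from each $A_\ell$. Let $W_\ell\subseteq\mathbb F^{A_\ell}$ be spanned by the functions $m\mapsto1$ and $m\mapsto t_m$. A *stress* is an $\mathbb F$-valued function $a$ on the transversals such that
$$\sum_{Y_\ell\in A_\ell}a(Y)=\sum_{Y_\ell\in A_\ell}a(Y)\,t_{Y_\ell}=0\tag{4}$$
for every $\ell$ and every choice of the other elements of $Y$. Equivalently, $a\in W_1^\perp\otimes\cdots\otimes W_r^\perp$.

**Lemma 2.** *Let $a\ne0$ be a stress on $A_1,\dots,A_r$, and let $\boldsymbol g_m\in\mathbb R^{2r-1}$ be arbitrary. Then two disjoint transversals in the support of $a$ cross.*

*Proof.* Call the configuration $(\boldsymbol g_m)$ generic if all its maximal minors are nonzero. Not crossing is an open condition, so it suffices to treat generic configurations. Define
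$$\Psi=\sum_{\{Y,Y'\}}a(Y)\,a(Y')\prod_{\ell=1}^r\big(t_{Y_\ell}+t_{Y'_\ell}\big),$$
where the sum runs over unordered crossing pairs of disjoint transversals. We show that $\Psi\ne0$.

*Step 1: $\Psi$ is the same for all generic configurations.* The maximal minors are distinct irreducible polynomials. Two generic configurations are hence joined by a path with finitely many nongeneric points, at each of which exactly one minor vanishes and changes sign.

By Cramer's rule, the $2r$ vectors indexed by $Y\cup Y'$ have a unique linear dependence up to scale, and its coefficients are signed minors. The pair crosses exactly when these coefficients have one sign on $Y$ and the opposite sign on $Y'$.

Consider a point where the minor of a set $U$ vanishes, with $|U|=2r-1$. For $m\notin U$, the dependence on $U\cup\{m\}$ then has coefficient zero at $m$ and nonzero coefficients on $U$. It is the unique dependence on $U$, and its signs split $U$ into two parts that do not depend on $m$. A pair changes its crossing status at this point exactly when its union contains $U$ and it induces this split.

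If such a pair exists, one part of $U$ is a transversal $Y'$. The other part has one element from every set except some $A_\ell$. The pairs that change are obtained by completing the latter part with any $m\in A_\ell\setminus\{Y'_\ell\}$. Denote the completion by $Y^{m}$. In characteristic two, gained and lost pairs count alike. The change of $\Psi$ is therefore a multiple of
$$\sum_{m\in A_\ell}a(Y^m)\big(t_m+t_{Y'_\ell}\big),$$
where the added term $m=Y'_\ell$ is zero. This sum vanishes by (4).

*Step 2: Evaluation.* Number the antennas so that $A_1$ comes first, then $A_2$, and so on. Take $\boldsymbol g_m=(1,m,\dots,m^{2r-2})$. The dependence among any $2r$ of these vectors has alternating signs. A pair thus crosses exactly when, after possibly swapping its members, $Y_\ell<Y'_\ell$ for all $\ell$. Hence $\Psi=B(a,a)$, where $B=B_1\otimes\cdots\otimes B_r$ and
$$B_\ell(b,c)=\sum_{i<j}b_ic_j(t_i+t_j),\qquad b,c\in W_\ell^\perp .$$
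By (4),
$$B_\ell(b,c)+B_\ell(c,b)=\sum_{i,j}b_ic_j(t_i+t_j)=0,$$
$$B_\ell(b,b)=\sum_ib_it_i\sum_{j\ne i}b_j=\sum_ib_i^2t_i .$$
So $B$ is symmetric on the space of stresses. For every pure tensor $e$ in this space, $B(e,e)=B'(e,e)$, where $B'(b,c)=\sum_Yb(Y)c(Y)\prod_\ell t_{Y_\ell}$.

In characteristic two, the values $B(a,a)$ of a symmetric form are determined by the values $B(e,e)$ on a basis, since cross terms cancel. Therefore
$$\Psi=B'(a,a)=\sum_Ya(Y)^2\prod_{\ell}t_{Y_\ell}.$$
After scaling $a$ to clear denominators, each $a(Y)^2$ is a polynomial with only even exponents. Different $Y$ thus contribute disjoint sets of monomials, and $\Psi\ne0$. ∎

### C. Counting Supports

Let $A_1,\dots,A_L$ be disjoint antenna sets, some of which are marked as *checked*. For each $\ell$, fix a basis of $\mathbb F^{A_\ell}$ that extends a basis of $W_\ell$. A basis function is *heavy* if $A_\ell$ is checked and the function lies outside $W_\ell$. Otherwise it is *light*.

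A *product* is a function $\phi(Y)=\prod_\ell\phi_\ell(Y_\ell)$ whose factors are basis functions. Its *degree* is the number of heavy factors.

**Lemma 3.** *Let $\mathcal R$ be separated in $\mathbb R^n$ with $n\le2N+1$. Let $T$ be a set of transversals, each of which agrees with some member of $\mathcal R$ on the union of the checked sets. Then the products of degree at most $N$ span $\mathbb F^T$.*

*Proof.* Otherwise, some nonzero function $a$ supported on $T$ is orthogonal to all these products. Choose a product $\phi$ of least degree with $\sum_Ya(Y)\phi(Y)\ne0$, and let $J$ index its heavy factors. Then $|J|\ge N+1$. On transversals $Z$ of $(A_\ell)_{\ell\in J}$, define
$$a'(Z)=\sum_{Y\supseteq Z}a(Y)\prod_{\ell\notin J}\phi_\ell(Y_\ell).$$
This function is nonzero by the choice of $\phi$. By minimality, it is orthogonal to every product over $J$ that has a light factor. It is therefore a stress.

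Since $2|J|-1\ge n$, we may pad the vectors $\boldsymbol g_m$ with zeros and apply Lemma 2. It gives disjoint crossing $Z,Z'$ in the support of $a'$. They are the traces on $\bigcup_{\ell\in J}A_\ell$ of some $R,R'\in\mathcal R$. Then $Z\subseteq R\setminus R'$ and $Z'\subseteq R'\setminus R$, so $R$ and $R'$ cross, which is a contradiction. ∎

The next lemma allows general codebooks, missed antennas and false alarms.

**Lemma 4.** *Let $\mathcal R\neq\emptyset$ be separated in $\mathbb R^{2N}$. For $\rho,\theta\in[0,1)$ and $q\in(0,1]$,*
$$\mathbb E\max_{R\in\mathcal R}\rho^{|X\setminus R|}\,\theta^{|R\setminus X|}\le q^{-N}\big(q+(1-q)\beta\big)^L,\tag{5}$$
*where*
$$\beta=\kappa\Big(\rho+\frac{2}{(1-\theta)\mu}\Big).$$

*Proof.* Denote the left side by $\Lambda$, and fix a maximizer $R(X)$ for every possible support $X$. Make the following choices independently.

1. At each terminal, choose $L_{\rm u}$ disjoint groups of $\mu$ antennas uniformly at random.
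2. Delete each antenna with probability $\theta$. Let $A_1,\dots,A_L$ be what remains of the groups.
3. Mark each $A_\ell$ as checked with probability $1-\rho$.

Let $T$ consist of the possible supports $X$ that are transversals of $A_1,\dots,A_L$ and agree with $R(X)$ on all checked sets. Put $\bar\mu=(1-\theta)\mu$.

*Lower bound on $\mathbb E|T|$.* A fixed codeword is a transversal of its terminal's sets with probability $\bar\mu^{L_{\rm u}}/\binom{M_{\rm u}}{L_{\rm u}}$. Given that $X$ is a transversal, it belongs to $T$ if all sets meeting $X\setminus R(X)$ are unchecked and all antennas in $R(X)\setminus X$ are deleted. This has conditional probability $\rho^{|X\setminus R(X)|}\theta^{|R(X)\setminus X|}$. Summing over the $Q^K$ supports gives
$$\mathbb E|T|\ge\big(\bar\mu^{L_{\rm u}}/\kappa\big)^K\Lambda.\tag{6}$$

*Upper bound on $\mathbb E|T|$.* Let $\mathcal C'_k$ be the set of codewords of terminal $k$ that are transversals. From the products over this terminal's $L_{\rm u}$ sets, choose a basis $\mathcal B_k$ of $\mathbb F^{\mathcal C'_k}$ greedily by increasing degree. On $\mathcal C_k'$, every product is then a combination of members of $\mathcal B_k$ of no larger degree. By Lemma 3, $|T|$ is at most the number of tuples in $\mathcal B_1\times\cdots\times\mathcal B_K$ of total degree at most $N$. Hence
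$$|T|\le q^{-N}\prod_{k=1}^KS_k,\qquad S_k=\sum_{\phi\in\mathcal B_k}q^{\deg\phi}.\tag{7}$$

Let $b_\ell$ be the number of light basis functions on $A_\ell$. Since $q^{\deg\phi}\ge q^{L_{\rm u}}$, we may add the terms $q^{\deg\phi}-q^{L_{\rm u}}$ of the products outside $\mathcal B_k$. This gives
$$S_k\le|\mathcal C'_k|\,q^{L_{\rm u}}+\prod_\ell\big(q|A_\ell|+(1-q)b_\ell\big)-q^{L_{\rm u}}\prod_\ell|A_\ell|,$$
where $\ell$ runs over the sets of terminal $k$.

The pairs $(|A_\ell|,b_\ell)$ are independent, with $\mathbb E|A_\ell|=\bar\mu$ and $\mathbb Eb_\ell\le\rho\bar\mu+2=\bar\mu\beta/\kappa$. Also $\mathbb E|\mathcal C'_k|=\bar\mu^{L_{\rm u}}/\kappa$. Thus
$$\frac{\mathbb ES_k}{\bar\mu^{L_{\rm u}}/\kappa}\le q^{L_{\rm u}}+\kappa\Big[\Big(q+\frac{(1-q)\beta}\kappa\Big)^{L_{\rm u}}-q^{L_{\rm u}}\Big]\le\big(q+(1-q)\beta\big)^{L_{\rm u}}.$$
The last step follows from the binomial theorem and $\kappa\ge1$. The $S_k$ are independent, so (6) and (7) yield (5). ∎

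### D. Proof of Proposition 1

Condition on the symbols $s_1,\dots,s_M$. The law of $X$ is unchanged, and the family $\mathcal R$ of Lemma 1 is now fixed.

*Correct detection.* Under the decision rule, $\hat{\boldsymbol x}=\boldsymbol x$ implies $X\in\mathcal R$. For (1), apply Lemma 3 to the $K$ antenna arrays, all checked. It shows that $\mathcal R$ contains at most
$$\sum_{j\le N}\binom Kj(M_{\rm u}-2)^j\,2^{K-j}$$
of the $M_{\rm u}^K$ supports. For (2), put $\rho=\theta=0$ in (5) and use
$$\min_{0<q\le1}q^{-\nu}\big(q+(1-q)\beta\big)=e^{-D(\nu\|1-\beta)},\qquad 0<\nu<1-\beta.\tag{8}$$

*Error rate and MSE.* For a given rule with flagged set $R$, put
$$e_0=\mathbb E|X\setminus R|/L,\qquad e_1=\mathbb E|R\setminus X|/L .$$
Whatever the noise is, $R\in\mathcal R$. For $\rho,\theta\in(0,1)$, Jensen's inequality and (5) give
$$e_0\ln\frac1\rho+e_1\ln\frac1\theta\ge\frac NL\ln q-\ln\big(q+(1-q)\beta\big).\tag{9}$$
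This inequality is preserved by averaging over the symbols.

Under the decision rule, every miss and every false alarm is an error, so $\bar P_{\rm E}\ge\eta(e_0+e_1)$. For the MSE, note that every real $w$ satisfies
$$(1-w)^2\ge\int_0^12(1-\tau)\mathbf 1\{w\le\tau\}\,\mathrm d\tau,\qquad w^2\ge\int_0^12\tau\,\mathbf 1\{w>\tau\}\,\mathrm d\tau .$$
Apply this to $w=x^\star_m/s_m$. With $e_0(\tau),e_1(\tau)$ taken under the $\tau$-rule, we obtain
$$\mathrm{MSE}\ge\eta P\int_0^1\big[2(1-\tau)e_0(\tau)+2\tau e_1(\tau)\big]\mathrm d\tau.\tag{10}$$

For (b), choose $\rho=\theta>0$ so small that $\beta<1-\nu$. By (8) and (9), every rule satisfies
$$e_0+e_1\ge\delta:=\frac{D(\nu\|1-\beta)}{\ln(1/\rho)}>0 .$$
Both bounds follow, because $\int_0^12\min\{\tau,1-\tau\}\,\mathrm d\tau=1/2$.

For (c), take $\rho=q=1/\mu$ and $\theta=1/2$. Then $q+(1-q)\beta\le11/\mu$. With $\tau_0=\ln2/\ln\mu\le1$, inequality (9) gives
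$$e_0+\tau_0e_1\ge c:=1-\frac NL-\frac{\ln11}{\ln\mu}.$$
This bounds the error rate. For $\tau\ge\tau_0$, the integrand in (10) is at least $2(1-\tau)c^+$. The integral is therefore at least $(1-\tau_0)^2c^+\ge c-2\tau_0$. Since $\ln11+2\ln2<4$, part (c) follows.

*Complex alphabets.* Given the symbols, let $\mathcal R$ consist of the supports whose signals are unique minimizers, and take $\boldsymbol g_m=s_m\boldsymbol h_m$. Suppose the supports of two such signals $\boldsymbol v,\boldsymbol v'$ cross. Then there is a kernel vector $\boldsymbol z\ne\boldsymbol 0$ with $z_m=c_m(v_m-v_m')$ and $0\le c_m<1$. Inequality (3) holds again and contradicts uniqueness. So $\mathcal R$ is separated, and the proofs of (1) and (2) give (d). ∎

### E. Relaxations in the Complex Plane

The framework of [2] also permits complex soft estimates. For these, part (d) concerns exact recovery only. The following example shows that this restriction is necessary.

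**Proposition 2.** *Let $N=1$, $\mathbb S=\{1\}$, $L\ge2$ and $\varepsilon>0$. For almost every real channel vector $\boldsymbol h$, there are a convex polygon $\mathbb X\subset\mathbb C$ containing $0$ and $1$ and a convex function $f$ on $\mathbb X$, both depending on $\boldsymbol h$, with the following property. As $\sigma\to0$, the RLS estimate over $\mathbb X^M$ with regularizer $\sigma\sum_mf(v_m)$ converges in probability to a vector $\boldsymbol p$ with $\operatorname{Re}\boldsymbol p=\boldsymbol x$ and $\|\boldsymbol p-\boldsymbol x\|\le\varepsilon\|\boldsymbol x\|$.*

*Proof.* Let $\boldsymbol r(\boldsymbol x)=\boldsymbol h\boldsymbol h^{\mathsf T}\boldsymbol x/\|\boldsymbol h\|^2$ and
$$\boldsymbol p(\boldsymbol x)=\boldsymbol x+\mathrm j\varepsilon\big(\boldsymbol r(\boldsymbol x)-\boldsymbol x\big).$$
This vector has the two stated properties and satisfies $\boldsymbol h^{\mathsf T}\boldsymbol p(\boldsymbol x)=\boldsymbol h^{\mathsf T}\boldsymbol x$.

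Let $\mathcal P$ consist of $0$, $1$ and all entries of all $\boldsymbol p(\boldsymbol x)$. Put $\xi(v)=\operatorname{Re}v+\varepsilon^{-1}\operatorname{Im}v$, so that $\xi(p_m(\boldsymbol x))=r_m(\boldsymbol x)$. Since $L\ge2$, the polynomials $h_m\boldsymbol h^{\mathsf T}\boldsymbol x$ are distinct for distinct $(m,\boldsymbol x)$ and differ from $0$ and $\|\boldsymbol h\|^2$. Hence $\xi$ is injective on $\mathcal P$ for almost every $\boldsymbol h$.

Let $\mathbb X=\operatorname{conv}\mathcal P$. Define $f(v)$ as the minimum of $\sum_{p\in\mathcal P}\gamma_p\,\xi(p)^2$ over all representations of $v$ as a convex combination $\sum_p\gamma_pp$. Then $f$ is convex and piecewise linear, and $f(v)\ge\xi(v)^2$ with equality exactly on $\mathcal P$.

If $\boldsymbol h^{\mathsf T}\boldsymbol v=\boldsymbol h^{\mathsf T}\boldsymbol x$, then $\sum_mh_m\xi(v_m)=\boldsymbol h^{\mathsf T}\boldsymbol x$, and so
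$$\sum_mf(v_m)\ge\sum_m\xi(v_m)^2\ge\|\boldsymbol r(\boldsymbol x)\|^2 .$$
Equality holds exactly when $v_m\in\mathcal P$ and $\xi(v_m)=r_m(\boldsymbol x)$ for all $m$, that is, when $\boldsymbol v=\boldsymbol p(\boldsymbol x)$.

Write the noise as $\sigma n_0$ and compare the RLS objective at $\boldsymbol x^\star$ and at $\boldsymbol p(\boldsymbol x)$. The residual of $\boldsymbol x^\star$ tends to zero, and $\sum_mf(x_m^\star)\le\|\boldsymbol r(\boldsymbol x)\|^2+\sigma|n_0|^2$. By compactness, $\boldsymbol x^\star\to\boldsymbol p(\boldsymbol x)$. ∎

This regularizer stores a table of all signals. It marks the scope of the converse and is not a practical detector.

## IV. An Application to the Box-LASSO

We now show that the box-LASSO nearly meets the converse on suitable channels. Throughout this section, $\mathbb S=\{\sqrt P\}$. The detector has $f_m(v)=\sigma v$ on $[0,\sqrt P]$, $f_m=\infty$ elsewhere, and decision threshold $\sqrt P/2$. Let $\mathbf G\in\mathbb R^{2N\times M}$ stack the real and imaginary parts of $\mathbf H$. We use the standard dual certificate.

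**Lemma 5.** *Fix $\boldsymbol x$. Suppose that some $\boldsymbol\omega$ satisfies $(\mathbf G^{\mathsf T}\boldsymbol\omega)_m>1$ for $m\in X$ and $(\mathbf G^{\mathsf T}\boldsymbol\omega)_m<1$ for $m\notin X$. Then $\mathbb E\|\boldsymbol x^\star-\boldsymbol x\|_1\to0$ as $\sigma\to0$.*

*Proof.* The error $\boldsymbol e=\boldsymbol x^\star-\boldsymbol x$ is nonpositive on $X$ and nonnegative elsewhere. Hence $(\boldsymbol 1-\mathbf G^{\mathsf T}\boldsymbol\omega)^{\mathsf T}\boldsymbol e\ge\gamma\|\boldsymbol e\|_1$ for a constant $\gamma>0$. Let $\tilde{\boldsymbol n}$ be the stacked noise. Optimality gives $\|\tilde{\boldsymbol n}-\mathbf G\boldsymbol e\|^2+\sigma\boldsymbol 1^{\mathsf T}\boldsymbol e\le\|\tilde{\boldsymbol n}\|^2$. Therefore
$$\sigma\gamma\|\boldsymbol e\|_1\le(2\tilde{\boldsymbol n}-\sigma\boldsymbol\omega)^{\mathsf T}\mathbf G\boldsymbol e-\|\mathbf G\boldsymbol e\|^2\le\|\tilde{\boldsymbol n}-\sigma\boldsymbol\omega/2\|^2 .$$
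The right side has expectation $O(\sigma^2)$. ∎

### A. A Channel for SSK Transmission

The channel below lets the terminals share a common pool of real dimensions. A terminal uses two of them, unless it activates one of two antennas determined by the preceding terminals.

**Proposition 3.** *Consider SSK with $M_{\rm u}\ge3$ and $K/2\le N\le K$. Let $c_1,\dots,c_K$ be independent, taking the values $0,1,2$ with probabilities $1/M_{\rm u}$, $1/M_{\rm u}$ and $1-2/M_{\rm u}$. There is a channel, with any $N$ prescribed positive singular values, on which the box-LASSO satisfies*
$$\liminf_{\sigma\to0}\Pr\{\hat{\boldsymbol x}=\boldsymbol x\}\ge\Pr\{c_1+\dots+c_K\le2N\}.$$

*Proof.* *Step 1: One terminal.* Index the antennas of a terminal by $j$ modulo $M_{\rm u}$. For each integer $i$, define $\boldsymbol u_i\in\mathbb R^{M_{\rm u}}$ by
$$u_i(j)=\cos\frac{2\pi(i-j)}{M_{\rm u}}-\cos\frac{\pi}{M_{\rm u}} .$$
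Say that a vector *selects* $j$ if its entry $j$ is positive and all its other entries are negative. Then $\boldsymbol u_i$ selects $i$. The sum $\boldsymbol u_i+\boldsymbol u_{i+1}$ has only negative entries, since its entry $j$ equals
$$2\cos\frac\pi{M_{\rm u}}\Big(\cos\frac{\pi(2i-2j+1)}{M_{\rm u}}-1\Big).$$

Let $c(i,j)$ be $0$ if $j\equiv i$, be $1$ if $j\equiv i+1$, and be $2$ otherwise. We claim that $j$ is selected by a combination of $\boldsymbol u_i,\dots,\boldsymbol u_{i+c(i,j)}$ whose first and last coefficients are positive.

For $j\equiv i$, take $\boldsymbol u_i$. For $j\equiv i+1$ or $j\equiv i+2$, add a small positive multiple of $\boldsymbol u_i$ to $\boldsymbol u_j$. In the remaining case, $i,i+1,i+2,j$ are distinct vertices of a regular polygon in cyclic order. The chords $[i,i+2]$ and $[i+1,j]$ intersect, and $\boldsymbol u_i$ is an affine function of vertex $i$. Hence, for some $a,b\in(0,1)$,
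$$b\,\boldsymbol u_j=(1-a)\boldsymbol u_i-(1-b)\boldsymbol u_{i+1}+a\,\boldsymbol u_{i+2}.$$
This proves the claim.

*Step 2: Joining the terminals.* Put $n=2N$. Let $\mathbf B$ have rows $i=0,\dots,n$, where the block of row $i$ at terminal $k$ is $\Omega^{ik}\boldsymbol u_i^{\mathsf T}$. The number $\Omega$ will be large.

Given active antennas $j_1,\dots,j_K$, define
$$i_0=0,\qquad c_k=c(i_{k-1},j_k),\qquad i_k=i_{k-1}+c_k .$$
For uniform independent $j_k$, the $c_k$ are independent and have the stated law. Suppose that $i_K\le n$.

Consecutive windows $[i_{k-1},i_k]$ share an endpoint, and the combinations of Step 1 have positive coefficients there. We rescale these combinations one after another by positive factors so that they agree at the shared endpoints. This gives numbers $b_0=1,b_1,\dots,b_{i_K}$ such that
$$\sum_{i=i_{k-1}}^{i_k}b_i\boldsymbol u_i\quad\text{selects } j_k\text{ for every }k.\tag{11}$$

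For $1\le l\le i_K$, let $k(l)$ be the terminal with $i_{k(l)-1}<l\le i_{k(l)}$. Put $w_i=b_i\,\Omega^{-k(1)-\dots-k(i)}$ for $0\le i\le i_K$ and $w_i=0$ otherwise. Block $k$ of $\mathbf B^{\mathsf T}\boldsymbol w$ is
$$\sum_{i=0}^{i_K}b_i\,\Omega^{\sum_{l=1}^i(k-k(l))}\,\boldsymbol u_i .$$
As a function of $i$, the exponent increases strictly up to $i_{k-1}$, is constant up to $i_k$, and then decreases strictly. For large $\Omega$, the block thus has the signs of the sum in (11). There are finitely many signals, so one $\Omega$ serves all of them. In every case $w_0=1$.

*Step 3: Normalization.* Repeat Step 2 with $i_k=k$ and all $b_i=1$, which is possible because $n\ge K$. Since $\boldsymbol u_{k-1}+\boldsymbol u_k$ is negative, for large $\Omega$ we obtain $\boldsymbol w^\circ$ with $w_0^\circ=1$ and $\gamma_m:=-(\mathbf B^{\mathsf T}\boldsymbol w^\circ)_m>0$ for all $m$.

Form $\mathbf G$ by removing row $0$ of $\mathbf B$ and dividing column $m$ by $\gamma_m$. With $\boldsymbol\omega=(w_i-w_i^\circ)_{i=1}^n$,
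$$(\mathbf G^{\mathsf T}\boldsymbol\omega)_m=1+(\mathbf B^{\mathsf T}\boldsymbol w)_m/\gamma_m .$$
Lemma 5 therefore applies to every signal with $i_K\le n$.

These finitely many strict inequalities survive a small perturbation, so we may assume that $\mathbf H$ has rank $N$. Multiplying $\mathbf H$ from the left by an invertible matrix preserves the row space of $\mathbf G$, and hence the existence of the certificates. It can produce any positive singular values. ∎

**Corollary 1.** *For SSK with $M_{\rm u}\ge3$, the critical load of entrywise convex detection satisfies*
$$1-\frac{2}{M_{\rm u}}\ \le\ \frac1{\alpha^\star}\ \le\ 1-\frac{3}{2M_{\rm u}} .$$

*Proof.* The left inequality is Proposition 1(b). For the right one, let $1/\alpha>1-3/(2M_{\rm u})$, and choose $\nu$ with $1-3/(2M_{\rm u})<\nu<\min\{1,1/\alpha\}$.

We have $\mathbb Ec_k=2-3/M_{\rm u}<2\nu$. Apply Proposition 3 with $K_0$ terminals, $\lceil\nu K_0\rceil$ receive antennas and unit singular values. For large $K_0$, we have $\lceil\nu K_0\rceil<K_0/\alpha$, and the error probability is at most $\varepsilon$ at some $\sigma>0$.

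For $K$ terminals, place $\lfloor K/K_0\rfloor$ copies of this channel on the diagonal and pad with zeros. The detector decouples over the copies. The fewer than $K_0$ remaining terminals contribute $o(1)$ to $\bar P_{\rm E}$. ∎

**Remark 1.** For SSK with $M_{\rm u}\ge 3$, the two bounds coincide in two cases. First, by (1) and Proposition 3, the error probability can tend to zero as $\sigma\to0$ at fixed $K$ if and only if $N\ge K$. Second, consider $n=2K-1$ real observations. Lemma 3 applies with $N=K-1$, and the construction works for every $n\ge K$. The optimal probability of correct detection is then exactly $1-(1-2/M_{\rm u})^K$.

### B. Several Active Antennas

**Proposition 4.** *Let $\mathbb S=\{\sqrt P\}$ and $\kappa\le2$. Let $\Delta$ be the infimum of either $\bar P_{\rm E}/\eta$ or $\mathrm{MSE}/(\eta P)$ over all channels, noise levels and entrywise convex detectors. Then*
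$$\Big(1-\frac NL\Big)^+-\frac4{\ln\mu}\ \le\ \Delta\ \le\ \Big(1-\frac NL\Big)^++\frac1K .$$

*Proof.* The lower bound is Proposition 1(c). The upper bound uses the classical Fourier construction; see [6]. Give $\min\{K,\lfloor N/L_{\rm u}\rfloor\}$ terminals $L_{\rm u}$ receive antennas each, with gains $e^{\mathrm jl\varphi_j}$, where $l\in[L_{\rm u}]$ and $\varphi_j=2\pi j/M_{\rm u}$. Set all other gains to zero.

For a codeword $C$, the trigonometric polynomial $p(\varphi)=\prod_{j\in C}(1-\cos(\varphi-\varphi_j))$ has mean $p_0>0$. The function $1-p/p_0$ contains only the harmonics $1,\dots,L_{\rm u}$. It equals one at the active antennas and is smaller at the others. Multiplying it by a number slightly above one gives the certificate of Lemma 5.

As $\sigma\to0$, the served terminals are thus recovered, and the others are estimated as zero. Both normalized metrics tend to the fraction of unserved terminals, which is at most $(1-N/L)^++1/K$. ∎

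### C. Numerical Results

On i.i.d. Rayleigh channels, the noiseless box-LASSO has its phase transition for exact recovery of SSK signals at the load $\alpha_0$ given by
$$\frac2{\alpha_0}=\min_{\tau\ge0}\ \mathbb E\big[(z+\tau)^+\big]^2+(M_{\rm u}-1)\,\mathbb E\big[(z-\tau)^+\big]^2,$$
where $z$ is a real standard Gaussian variable [15], [16]. The same value applies to every bi-unitarily invariant channel of full row rank, because the kernel has the same distribution. The table compares $\alpha_0$ with the bounds of Corollary 1.

| $M_{\rm u}$ | Invariant channels, $\alpha_0$ | Achievable load | Our converse | Converse from [10] |
|---|---|---|---|---|
| 4 | 1.20 | 1.60 | 2.00 | 2.67 |
| 8 | 0.86 | 1.23 | 1.33 | 2.29 |
| 16 | 0.66 | 1.10 | 1.14 | 2.13 |
| 64 | 0.43 | 1.02 | 1.03 | 2.03 |

As $M_{\rm u}$ grows, $\alpha_0\sim1/\ln M_{\rm u}$ while $\alpha^\star\to1$. Leaving the invariant ensemble can thus remove the logarithmic factor, but no entrywise convex detector gains appreciably more.

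The converse is also effective in small systems. For the $K=20$ terminals with $M_{\rm u}=8$ antennas simulated in [2], a receiver with $N=10$ antennas detects correctly with probability below $0.014$, by (1). The region count of [10] gives no restriction at this size.

## V. Conclusion

For real alphabets, entrywise convex RLS detection needs asymptotically at least $(1-2\kappa/\mu)L$ receive antennas on every channel. For SSK with $M_{\rm u}\ge3$, the optimal number of receive antennas per terminal lies between $1-2/M_{\rm u}$ and $1-3/(2M_{\rm u})$, and the box-LASSO attains the upper value. We have not closed this gap of $1/(2M_{\rm u})$. The channel of Proposition 3 uses widely separated scales, and we give no useful bound on the SNR that it requires.
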